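# The instance-wise price of universal model selection in linear contextual bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that does not know whether it faces a $K$-armed bandit or a $d$-dimensional linear contextual bandit must pay to find out. Muthukumar and Krishnamurthy showed that regrets of order $T^{5/6}$ and $d^{1/6}T^{5/6}$ in the two models can be attained together without feature diversity. We study the price of model selection instance by instance, and express it as an allocation program in the gaps and the context covariances. One algorithm attains the value of this program, and it retains regrets $\widetilde O(\sqrt{KT})$ and $\widetilde O(\sqrt{KdT})$ for all sub-Gaussian contexts. For log-concave contexts with arbitrary covariances, its contextual regret is $\widetilde O(\sqrt{dT})$ and its bandit regret is $\widetilde O(\sum_i(1+\sqrt{k_i})/\Delta_i)$. Here $k_i$ counts the directions of arm $i$ that the best arm fails to cover. When the arms' contexts are independent, the same program with rescaled arguments lower bounds the regret of every algorithm, including algorithms that know the gaps and the context distributions.

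## 1 Introduction

In a *contextual bandit* (CB), the learner sees a feature vector for each of $K$ arms before choosing one. If the features are irrelevant, the problem is a multi-armed bandit (MAB), and its regret is governed by the gaps $\Delta_i$ between the arms. If they are relevant, ignoring them can cause linear regret. The *model selection* problem [8] asks for one algorithm that does well in both cases.

For linear models in dimension $d$, Muthukumar and Krishnamurthy [19] distinguish two goals. Their *Objective 1* is the pair of minimax rates, $\sqrt{KT}$ for MAB instances and $\sqrt{(d+K)T}$ for linear ones. Their *Objective 2* is the weaker pair $T^{1-\alpha}$ and $d^\alpha T^{1-\alpha}$. Their main theorem reaches Objective 2 with $\alpha=1/6$. It is *universal*, meaning that it holds for all i.i.d. sub-Gaussian contexts.

Neither objective describes what happens on a given instance. If every arm has a well-conditioned covariance, then MAB regret $\sum_i\log T/\Delta_i$ is compatible with CB regret $\sqrt{dT}$ [4, 19]. In that case, pulls of the best arm reveal any dependence on the contexts. In general, the best arm reveals some directions and hides others, and the learner must decide which suboptimal arms to pay for. This suggests a finer goal.

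> ***Objective 3.*** *Among algorithms that keep the linear CB regret within a given budget, what is the smallest MAB regret on each instance? Can a single universal algorithm attain it?*

### 1.1 Our contributions

- **An instance-dependent universal guarantee.** We define a complexity $\mathcal C$ through an allocation program with a Frobenius-norm constraint. Theorem 1 bounds the MAB regret of one algorithm by the usual bandit term plus this complexity. The bound is polylogarithmic in $T$ on every fixed instance with a unique best arm. The algorithm also improves both rates in the main theorem of [19], under weaker noise assumptions. For log-concave contexts it meets Objective 1 up to logarithms, including the dependence on $K$.

- **An instance-wise lower bound.** Theorem 2 bounds the MAB regret of every algorithm from below by the same program. It allows arbitrary covariances and actions that depend on the current contexts. It implies that arm-averaged diversity does not permit a dimension-free logarithmic rate.

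For constant $K$ and independent log-concave contexts, the two bounds on the price of model selection differ by polylogarithmic factors in the value and the arguments of $\mathcal C$. Corollary 1 gives conditions under which they can be compared directly on the same instance. We do not optimize the logarithms, and we make no claim of computational efficiency.

### 1.2 Related work

**Corralling approaches.** Methods that aggregate base learners [2, 21] need no diversity, and give rates of the form $(\sqrt T,d\sqrt T)$ here. Trade-offs of this type are unavoidable for general policy classes [18] and for linear bandits with many arms [23]. Obstructions to gap-dependent model selection among nested sets of arms appear in [20].

**Statistical approaches.** The closest works are [4, 7, 19], which test the simple model and switch when it is rejected. Foster, Krishnamurthy and Luo [7] brought to this problem the fact that explained variance can be estimated from order $\sqrt d$ labeled samples [14]. Lee et al. [17] improved the dependence on $K$ in the resulting $T^{2/3}$ rate for well-conditioned contexts. Their estimator is a bilinear form in two independent parameter estimates, as is ours. Kong, Valiant and Brunskill [15] proved a $\sqrt d$ lower bound for adaptive estimation of the optimal value with isotropic Gaussian contexts.

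**Allocation programs and signal detection.** Describing regret by an allocation program goes back to Graves and Lai [10]; see [11] for linear CB. Those asymptotic programs exclude one alternative at a time. Ours must exclude mixtures of alternatives. This leads to the Gaussian priors and Frobenius norms of minimax signal detection [12, 16]. We also use successive elimination [6], optimal design [13], inverse gap weighting [1, 9] and SupLinUCB [3, 5].

## 2 Setup

**Notation.** We write $\|v\|$ for the Euclidean norm, $\|v\|_M^2=v^\top Mv$, and $[M]_+$ for the positive part of a symmetric matrix. The letters $C,c$ denote absolute constants. Fix $\delta\in(0,1/2)$, and let $L$ be the smallest odd integer above $C_0\log(T/\delta)$, for a large absolute constant $C_0$. The notation $\widetilde O$ hides only a fixed power of $L$, so the dependence on $K$ is explicit. We assume $2\le K\le d\le T$; if $d<K$, pad the contexts with zeros.

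### 2.1 The bandit-vs-contextual bandit problem

In round $t$, the learner sees $x_{1,t},\dots,x_{K,t}\in\mathbb R^d$, chooses an arm $A_t$, and observes $G_{A_t,t}$, where
$$G_{i,t}=\mu_i+\langle x_{i,t},\theta^*\rangle+W_{i,t}.$$
We assume the following.

- The parameters satisfy $|\mu_i|\le1$ and $\|\theta^*\|\le1$.
- The tuples $(x_{i,t},W_{i,t})_{i\in[K]}$ are i.i.d. over $t$.
- Each context $x_i$ is centered and $1$-sub-Gaussian, with covariance $\Sigma_i\preceq I$.
- Given the contexts of the round, each $W_i$ is centered and $1$-sub-Gaussian.

This is the model of [19], except that the noise law may depend on the arm and the contexts.

Let $i^*$ maximize $\mu_i$, and let $\Delta_i=\mu_{i^*}-\mu_i$. The regret is
$$R_T^C=\sum_{t\le T}\Big[\max_i\big(\mu_i+\langle x_{i,t},\theta^*\rangle\big)-\mu_{A_t}-\langle x_{A_t,t},\theta^*\rangle\Big].$$
We call it $R_T^S$ when $\theta^*=0$. The usual bound for a learner that is told $\theta^*=0$ is $\widetilde O(H)$, where
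$$H=\min\Big\{\sum_{i\ne i^*}1/\Delta_i,\ \sqrt{KT}\Big\}.$$

The *tail index* is the least $\kappa\ge1$ such that $\|\langle x_i,v\rangle\|_{L^q}\le\kappa q\|v\|_{\Sigma_i}$ for all $i$, $v$ and $q\ge2$. It is always finite: $\kappa\le C/\sqrt{\gamma_+}$, where $\gamma_+$ is the smallest nonzero eigenvalue among the $\Sigma_i$. For log-concave contexts, including all Gaussians, Borell's moment inequality gives $\kappa\le C$ whatever the covariances. Minkowski's inequality gives
$$\|x_i^\top Mx_i\|_{L^q}\le4\kappa^2q^2\operatorname{tr}(M\Sigma_i)\qquad(M\succeq0,\ q\ge1).\tag{1}$$

### 2.2 Testing and switching in prior work

The algorithms of [4, 7, 19] run a MAB learner and test whether $\theta^*=0$. When they force exploration, they choose arms uniformly. We keep the test-and-switch structure, but choose the exploration and the test jointly from the estimated gaps and covariances. Table 1 compares the guarantees.

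| Algorithm | Contexts | $R_T^S$ | $R_T^C$ |
|---|---|---|---|
| OSOM [4], ModCB.A [19] | every $\Sigma_i\succeq\gamma I$ | $\sum_i1/\Delta_i$ | $\sqrt{dT}$ |
| ModCB [7], ModCB.A [19] | $\frac1K\sum_i\Sigma_i\succeq\gamma I$ | $T^{2/3}$ | $d^{1/3}T^{2/3}$ |
| ModCB.U [19] | sub-Gaussian | $T^{5/6}$ | $d^{1/6}T^{5/6}$ |
| **ModCB.I** | sub-Gaussian | $\sqrt{KT}$ | $\sqrt{KdT}$ |
| **ModCB.I** | also $\kappa\le L(T/d)^{1/4}$ | $\min\{\sqrt{KT},\sum_i(1+\kappa^2\sqrt{k_i})/\Delta_i\}$ | $\sqrt{KdT}$ |
| **ModCB.I** | also log-concave | $\min\{\sqrt{KT},\sum_i(1+\sqrt{k_i})/\Delta_i\}$ | $\sqrt{dT}$ |

*Table 1. Rates up to logarithms, with sums over $i\ne i^*$. The first three rows omit $K$ and $\gamma$. The last three describe one algorithm with one tuning.*

## 3 Main results

Throughout, $B\ge2\sqrt{dT}$ is a budget for the CB regret. The default is $B=2\sqrt{dT}$.

### 3.1 The cost of ruling out the contexts

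**Definition 1.** For an allocation $n\in\mathbb R_+^K$, let $V(n)=I+\sum_jn_j\Sigma_j$. Call $Q\succeq0$ *admissible for $n$* if
$$\operatorname{tr}Q\le1\quad\text{and}\quad\|Q^{1/2}V(n)Q^{1/2}\|_F\le1.$$
Let $s_i(n)^2$ be the maximum of $\operatorname{tr}(\Sigma_iQ)$ over admissible $Q$. Define
$$\mathcal C_N(\Delta,B)=\min\Big\{\sum_in_i\Delta_i:\ \sum_in_i\le N,\ \ s_i(n)\le\Delta_i+\frac BN\ \text{ for all }i\Big\},$$
and let $\mathcal C(\Delta,B)=\max_{N\in[T]}\mathcal C_N(\Delta,B)$.

Informally, $Q$ is admissible when the allocation $n$ cannot distinguish $\theta^*\sim\mathcal N(0,Q)$ from $\theta^*=0$. Thus $s_i(n)$ is the largest signal that can stay hidden in arm $i$. Such a signal is tolerable if it is below the gap, or if ignoring it for $N$ rounds stays within the budget.

The dual of the program for $s_i$ provides our tests. It is a form of the eigenvalue thresholding of [19], carried out relative to $V(n)$.

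**Lemma 1.** *Let the $\Sigma_j$ be any positive semidefinite matrices, and let $V=V(n)$.*

*(i) We have*
$$s_i(n)^2=\min_{\nu\ge0}\Big\{\nu+\big\|[V^{-1/2}(\Sigma_i-\nu I)V^{-1/2}]_+\big\|_F\Big\}.$$
*In particular, some $M_i\succeq0$ satisfies $\Sigma_i\preceq M_i+s_i(n)^2I$ and $\|V^{-1/2}M_iV^{-1/2}\|_F\le s_i(n)^2$.*

*(ii) For $a\ge1$, replacing $(\Sigma_i,V)$ by $(\Sigma_i',V')$ with $\Sigma_i'\preceq a\Sigma_i$ and $V'\succeq V/a$ multiplies $s_i$ by at most $a$. In particular, $s_i$ is continuous and nonincreasing in $n$.*

Let $k_i$ be the number of positive eigenvalues of $\Sigma_i-\beta\Sigma_{i^*}$, where $\beta=B^2/(4T\sqrt d)\ge\sqrt d$. Note that $k_i\le\operatorname{rank}\Sigma_i$ and $k_{i^*}=0$.

**Proposition 1.** *For any positive semidefinite $\Sigma_j$, any $\Delta\ge0$ with $\Delta_{i^*}=0$, and any $N\le T$, the program is feasible and*
$$\mathcal C_N(\Delta,B)\le8\min\Big\{\frac{N\sqrt{Kd}}B,\ \sum_{i\ne i^*}\frac{\sqrt{k_i}}{\Delta_i+B/T}\Big\}.$$

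Both statements are proved in Appendix C.

### 3.2 A universal and instance-adaptive algorithm

The algorithm solves an empirical version of Definition 1. It then checks, on the contexts it actually saw, that the resulting test was reliable. If the plan is too expensive or the check fails, it uses a conservative test that works for every distribution.

> **Algorithm 1: ModCB.I.** For $N=\lceil B\rceil,2\lceil B\rceil,4\lceil B\rceil,\dots$, set $\epsilon=B/N$ and $m=L^6N$, and do the following until round $T$.
>
> 1. *Gaps.* Start with all arms active and no data. For $m$ rounds, sweep through the active arms. After sweep $u$, remove each arm $i$ whose sample mean is more than $4\sqrt{L/u}$ below the best active one, and set $\widehat\Delta_i=2\sqrt{L/u}$. Arms that are never removed get $\widehat\Delta_i=0$.
>
> 2. *Covariances and tails.* From the contexts of these $m$ rounds, form
> $$\widehat\Sigma_i=\frac1m\sum_tx_{i,t}x_{i,t}^\top,\qquad\widehat F(\theta,g)=\frac1m\sum_t\max_i\big(|\langle x_{i,t},\theta\rangle|-g_i\big)_+.$$
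> Let $\widehat\kappa$ be the least positive integer with $\widehat F\big(\theta,(\widehat\kappa\|\theta\|_{\widehat\Sigma_i})_i\big)\le\epsilon$ for all $\|\theta\|\le1$.
>
> 3. *Plan.* Define $\widehat s_i$ from the $\widehat\Sigma_j$ as in Definition 1. Let $n$ minimize $\sum_in_i\widehat\Delta_i$ subject to $\sum_in_i\le N$ and
> $$\widehat s_i(n)\le r_i:=\widehat\Delta_i/(52\widehat\kappa)+3\epsilon\quad\text{for all }i.$$
> Let $M_1,\dots,M_K$ be the corresponding matrices from Lemma 1(i).
>
> 4. *Main test.* If $\sum_in_i\widehat\Delta_i\le8L^3\sqrt{Kd}/\epsilon$, run $\mathrm{Test}(n,1,\{M_1,\dots,M_K\})$.
>
> 5. *Fallback test.* If the main test was skipped or void, set $\epsilon'=\sqrt K\epsilon$ and $n_i'=\sqrt d/(\epsilon'(\widehat\Delta_i+\epsilon'))$. Run $\mathrm{Test}\big(n',\sqrt d,\{\sqrt d\,I+\sum_in_i'\widehat\Sigma_i\}\big)$.
>
> 6. If a test rejected, switch permanently to the linear CB algorithm of Lemma 6.

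The integer $\widehat\kappa$ exists because any value at least $\sqrt m$ makes $\widehat F$ vanish. The plan exists by Proposition 1. Any epoch that reaches Step 2 has $m\le T$, and therefore
$$\epsilon^2\ge4d/N,\qquad\sum_in_i'\le\sqrt d/\epsilon^2\le N,\qquad\sum_in_i'\widehat\Delta_i\le\sqrt{Kd}/\epsilon\le\sqrt{KT}.\tag{2}$$

> **Algorithm 2: $\mathrm{Test}(n,\lambda,\mathcal M)$.** Let $V=\lambda I+\sum_in_i\widehat\Sigma_i$. Let $p$ be the distribution $n/N$, with any missing mass added to an arm with $\widehat\Delta_i=0$.
>
> 1. For each block $h=1,\dots,2L$ and each $s=1,\dots,m$, draw $a_s\sim p$ and play it in two consecutive rounds. Let $y_s$ be the difference of the two rewards divided by $\sqrt2$. Define $z_{i,s}$ in the same way from the two contexts of arm $i$, for every $i$. Set
> $$\Gamma_h=\frac1m\sum_{s,i}n_iz_{i,s}z_{i,s}^\top,\qquad\widehat\theta_h=(\lambda I+\Gamma_h)^{-1}\,\frac1m\sum_s\frac{n_{a_s}}{p_{a_s}}z_{a_s,s}y_s.$$
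> 2. Return *void* unless $\lambda I+\Gamma_h\succeq V/4$ for all $h$.
> 3. For $M\in\mathcal M$, put $X=V^{-1/2}MV^{-1/2}$ and
> $$\eta(M)=\|X\|_F+\lambda\|X\|_{\rm op},\qquad Z(M)=\operatorname*{median}_{j\le L}\ \widehat\theta_{2j-1}^\top M\widehat\theta_{2j}.$$
> Return *reject* if $Z(M)>80\eta(M)$ for some $M\in\mathcal M$. Otherwise return *pass*.

Taking differences removes the biases $\mu_i$. The matrix $\Gamma_h$ includes the contexts of the arms that were not played. As a result, given the contexts, the only bias in $\widehat\theta_h$ comes from the ridge term. This holds even for arms played far fewer than $d$ times.

**Theorem 1.** *Let $\Lambda=\kappa L^2$. With probability at least $1-\delta$, ModCB.I, given only $K,d,T,\delta$ and $B$, satisfies the following.*

1. *For all context distributions,*
$$R_T^S=\widetilde O(\sqrt{KT})\qquad\text{and}\qquad R_T^C=\widetilde O(\sqrt K\,B).$$
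2. *If $\kappa^2d\le L^2B$, then also*
$$R_T^S=\widetilde O\big(H+\Lambda\,\mathcal C(\Delta/\Lambda,B)\big)\le\widetilde O\Big(H+\kappa^2\sum_{i\ne i^*}\frac{\sqrt{k_i}}{\Delta_i+B/T}\Big).$$
3. *If $\kappa\le L$, then part 2 applies and $R_T^C=\widetilde O(B)$.*

The proof is in Appendix A. The condition in part 2 holds for every fixed distribution once $T\ge\kappa^4d$. Part 3 covers all log-concave distributions.

Part 2 also identifies cases in which model selection costs only logarithmic factors. If $\Sigma_{i^*}\succeq d^{-1/2}I$, then every $k_i$ is zero and $R_T^S=\widetilde O(H)$. Only the best arm needs diversity, and its smallest eigenvalue may shrink with $d$. Our power of the logarithm is, however, larger than in [4, 19].

### 3.3 An instance-wise lower bound

**Theorem 2.** *Fix the biases and the context distributions, with contexts independent across arms. Let $\Lambda'=C\sqrt K\kappa^3\log T$ for a sufficiently large absolute constant $C$. Consider any algorithm, which may know the biases and the context distributions.*

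1. *Suppose $\mathbb ER_T^C\le B$ for all $\theta^*$ and all noise laws allowed in Section 2.1. Then, for $\theta^*=0$ and standard Gaussian noise,*
$$\mathbb ER_T^S\ge\mathcal C(\Lambda'\Delta,\Lambda'B)/\Lambda'.$$
2. *Suppose only that $\mathbb ER_T^C\le B$ for all $\|\theta^*\|\le1$ under i.i.d. standard Gaussian noise. Then $\mathbb ER_T^S\ge\mathcal C_N(\Lambda'\Delta,\Lambda'B)/\Lambda'$ for every $N\le T$ with $\Lambda'(\max_i\Delta_i+B/N)\le d^{-1/4}$.*

The proof is in Appendix B. Part 2 stays within the noise model of [19].

**Example 1.** Take two arms with independent Gaussian contexts. Let $\Sigma_1=I-P$ and $\Sigma_2=P$, where $P$ is a projection of rank $k\ge1$. Let arm 1 be better by $\Delta$, with $B/T\le\Delta\le1/(4\Lambda')$.

Here $k_2=k$, so ModCB.I has $R_T^S=\widetilde O(\sqrt k/\Delta)$. Conversely, taking $Q$ proportional to $P$ gives $s_2(n)^2\ge\min\{1,\sqrt k/(1+n_2)\}$. At $N=T$, the constraint forces $s_2(n)\le2\Lambda'\Delta\le1/2$. Theorem 2 then gives
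$$\mathbb ER_T^S\ge\frac{\sqrt k}{6\Lambda'^2\Delta}.$$
The price is therefore $\sqrt k/\Delta$ up to logarithms, although the arm-averaged covariance is $I/2$. If also $\Delta\le d^{-1/4}/(2\Lambda')$, this holds with i.i.d. Gaussian noise.

In general, rescaling the gaps can change $\mathcal C$ substantially, because the bound $\|\theta^*\|\le1$ fixes a scale. Under arm-averaged diversity and moderately small gaps, the rescaling can be absorbed in the budget.

**Corollary 1.** *Suppose the contexts are independent across arms and $\frac1K\sum_i\Sigma_i\succeq\gamma I$. Suppose also that $K,\kappa,1/\gamma\le L$ and $\max_i\Delta_i\le L^{-6}$. Let $\mathrm{OPT}$ be the infimum of $\mathbb ER_T^S$, under standard Gaussian noise, over the algorithms in part 1 of Theorem 2. With probability at least $1-\delta$, ModCB.I with budget $L^{21}B$ has*
$$R_T^C=\widetilde O(B)\qquad\text{and}\qquad R_T^S=\widetilde O(H+\mathrm{OPT}).$$

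The proof is in Appendix C.

## 4 Discussion and future work

For a few arms with independent light-tailed contexts, the price of model selection depends on how the covariances of cheap arms cover those of expensive arms. Our bounds leave polynomial gaps in $\kappa$ and $K$. For strongly dependent contexts, the covariances of the differences $x_i-x_j$ should also matter, and our upper bound can be loose.

Computing $\widehat\kappa$ and the plan involves optimization problems for which we give no efficient method. An efficient version, and an analogue of Definition 1 for nested linear classes, are natural next steps.

## Appendix A. Proof of Theorem 1

We say that an event holds *with high probability* if it fails with probability at most $T^Ce^{-cL}$. We use polynomially many such events. For $C_0$ large, they hold together with probability at least $1-\delta$.

Define the per-round value of the contexts and the population version of $\widehat F$:
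$$\Phi(\theta)=\mathbb E\max_i\big(\langle x_i,\theta\rangle-\Delta_i\big)\ge0,\qquad F(\theta,g)=\mathbb E\max_i\big(|\langle x_i,\theta\rangle|-g_i\big)_+.$$

The theorem rests on the following description of a single epoch.

**Lemma 2.** *With high probability, the following hold in every epoch.*

*(a) If $\theta^*=0$, no test rejects.*

*(b) If the epoch is completed without rejection, then $\Phi(\theta^*)\le C\sqrt K\epsilon$. If also $\kappa\le L$, then $\Phi(\theta^*)\le CL^2\epsilon$.*

*(c) For any $\theta^*$, the sum of $\Delta_{A_t}$ over the epoch is $\widetilde O(\sqrt{KT})$. If $\kappa^2d\le L^2B$, it is also $\widetilde O(H+\Lambda\,\mathcal C(\Delta/\Lambda,B))$.*

We first deduce the theorem. There are $O(\log T)$ epochs. If $\theta^*=0$, the algorithm never switches, so (c) and Proposition 1 give the bounds on $R_T^S$. Since $B\ge d$, the condition $\kappa\le L$ implies $\kappa^2d\le L^2B$.

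For general $\theta^*$, let $\tau\le T$ be the last round before the switch. Up to time $\tau$, the arm is chosen without looking at the current contexts. The regret in round $t$ is therefore $\Phi(\theta^*)+\Delta_{A_t}$ plus a martingale difference with conditional sub-Gaussian norm $O(\sqrt{\log K})$. Azuma's inequality and (c) bound the regret up to $\tau$ by
$$\tau\Phi(\theta^*)+\widetilde O(\sqrt{KT}).$$

An epoch lasts at most $9L^7N$ rounds. If $\tau$ lies in the first epoch, then $\tau\Phi(\theta^*)=\widetilde O(B)$, because $\Phi(\theta^*)\le\sqrt{2\log K}$. Otherwise, the preceding epoch, with parameter $N$, ended without rejection, and $\tau\le36L^7N$. By (b), $\tau\Phi(\theta^*)$ is $\widetilde O(\sqrt KB)$ in general, and $\widetilde O(B)$ if $\kappa\le L$.

The regret after the switch is $\widetilde O(\sqrt{dT})$ by Lemma 6. This proves Theorem 1. ∎

To prove Lemma 2, we need an error bound for the test statistic.

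**Lemma 3.** *Consider a call to Test with $\lambda\ge1$, and condition on the past and on all contexts of the call. Suppose the call is not void and all $|\langle z_{i,s},\theta^*\rangle|\le L$. For $M\in\mathcal M$, let $\mathcal E=\|\theta^*\|_M^2$. With conditional probability at least $1-e^{-L/8}$,*
$$|Z(M)-\mathcal E|\le\mathcal E/2+80\eta(M).$$

**Proof of Lemma 2.** We work on the events of Lemma 3 and of Lemmas 4 and 5 in Appendix D. Lemma 3 gives (a) at once. It also shows that whenever a test passes,
$$\|\theta^*\|_M^2\le320\eta(M)\quad\text{for all }M\in\mathcal M.\tag{3}$$

*1. The main test.* Suppose it passes. Since $\eta(M_i)\le2r_i^2$, inequality (3) and Lemma 1(i) give $\|\theta^*\|_{\widehat\Sigma_i}^2\le641r_i^2$. Hence
$$\|\theta^*\|_{\widehat\Sigma_i}\le\widehat\Delta_i/(2\widehat\kappa)+78\epsilon.$$
Let $J$ be the set of arms with $\widehat\kappa\|\theta^*\|_{\widehat\Sigma_i}>\widehat\Delta_i$. For $i\in J$, the last display gives $\|\theta^*\|_{\widehat\Sigma_i}\le156\epsilon$. By Lemma 5(ii), $\|\theta^*\|_{\Sigma_i}\le C\epsilon$ for these arms. Since $\widehat\Delta_i\le\Delta_i$,
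$$\Phi(\theta^*)\le F\big(\theta^*,(\widehat\kappa\|\theta^*\|_{\widehat\Sigma_i})_i\big)+\mathbb E\max_{i\in J}|\langle x_i,\theta^*\rangle|.$$
The first term is at most $2\epsilon$, by the definition of $\widehat\kappa$ and Lemma 5(iii). The second is at most $(\sum_{i\in J}\mathbb E|\langle x_i,\theta^*\rangle|^q)^{1/q}$. Taking $q=2$ and $q=L$ gives
$$\Phi(\theta^*)\le C\epsilon\min\{\sqrt K,\kappa L\}.$$

*2. The fallback test.* Here $\lambda=\sqrt d\ge\epsilon^2\sum_in_i'$ by (2). We can write
$$V=\sum_in_i'(\widehat\Sigma_i+\epsilon^2I)+\Big(\lambda-\epsilon^2\sum_in_i'\Big)I,$$
and similarly for $\lambda I+\Gamma_h$. Lemma 5(ii) then shows that the test is not void and that $V\succeq\frac12\sum_in_i'\Sigma_i$.

The only matrix tested is $V$, and $\eta(V)=2\sqrt d$. If the test passes, (3) gives
$$\sum_i\frac{\|\theta^*\|_{\Sigma_i}^2}{\widehat\Delta_i+\epsilon'}\le1280\epsilon'.$$
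Using $(x-g)_+\le x^2/(4g)$ for $g>0$, we obtain
$$\Phi(\theta^*)\le\epsilon'+\sum_i\mathbb E\big(\langle x_i,\theta^*\rangle-\widehat\Delta_i-\epsilon'\big)_+\le321\sqrt K\epsilon.$$
Together with Step 1, this proves the first claim of (b).

*3. The plan.* Assume $\kappa^2d\le L^2B$. By Lemma 5(ii), every empirical covariance is within a factor $2$ of its population version. In particular, the main test is not void.

By Markov's inequality for the $L$-th moment, $|\langle x_i,\theta\rangle|$ exceeds $e\kappa L\|\theta\|_{\Sigma_i}$ with probability at most $e^{-L}$. Cauchy–Schwarz gives
$$F\big(\theta,(e\kappa L\|\theta\|_{\Sigma_i})_i\big)\le Ke^{-L/2}\le\epsilon/2\qquad(\|\theta\|\le1).$$
With Lemma 5(iii), this implies $\widehat\kappa\le\lceil\sqrt2e\kappa L\rceil\le4\kappa L$.

Let $n^\circ$ attain $\mathcal C_N(\Delta/\Lambda,B)$. Lemmas 1(ii) and 4 give
$$\widehat s_i(n^\circ)\le2s_i(n^\circ)\le2\Delta_i/\Lambda+2\epsilon\le10\widehat\Delta_i/\Lambda+3\epsilon\le r_i,$$
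where the last step uses $L\ge2080$. Thus $n^\circ$ is feasible in Step 3 of the algorithm. Since $\widehat\Delta\le\Delta$, the chosen plan satisfies
$$\sum_in_i\widehat\Delta_i\le\Lambda\,\mathcal C_N(\Delta/\Lambda,B)\le8\Lambda\sqrt{Kd}/\epsilon.\tag{4}$$
If $\kappa\le L$, then $\Lambda\le L^3$, so the main test is run and the fallback is not. Step 1 now gives the second claim of (b).

*4. The cost of exploration.* The gap stage costs at most $81LH$ by Lemma 4. A test with allocation $n$ lasts $4Lm$ rounds. By Lemma 4, its expected sum of gaps is
$$4Lm\sum_ip_i\Delta_i\le20L^7\sum_in_i\widehat\Delta_i+CL^2H.$$
By Bernstein's inequality, the realized sum is at most twice this plus $CL$, with high probability. A test cut short by the horizon costs no more.

The threshold in Step 4 of the algorithm and (2) now give the first claim of (c). For the second claim, use (4). Under its hypothesis the fallback is run only when the main test is skipped. In that case (2) shows that $\sum_in_i'\widehat\Delta_i\le\sum_in_i\widehat\Delta_i$. ∎

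**Proof of Lemma 3.** Under the conditioning, different pairs of rounds are independent. Write $U_h=\lambda I+\Gamma_h$ and $\widehat\theta_h=U_h^{-1}S_h$. Since $n_i/p_i\le N$,
$$\mathbb ES_h=\Gamma_h\theta^*,\qquad\operatorname{Cov}(S_h)\preceq\frac{N(1+L^2)}m\Gamma_h\preceq U_h.$$
Put $e_h=V^{1/2}(\widehat\theta_h-\theta^*)$. Its mean is $b_h=-\lambda V^{1/2}U_h^{-1}\theta^*$. From $V\preceq4U_h$ we get
$$\|b_h\|^2\le4\lambda^2\|\theta^*\|_{U_h^{-1}}^2\le4\lambda,\qquad\mathbb Ee_he_h^\top\preceq4I+b_hb_h^\top.$$

Let $u=V^{1/2}\theta^*$, so that $\mathcal E=u^\top Xu$. For two distinct blocks $h,h'$,
$$\widehat\theta_h^\top M\widehat\theta_{h'}-\mathcal E=u^\top Xe_h+u^\top Xe_{h'}+e_h^\top Xe_{h'}.$$
Write $\eta=\eta(M)$. Each linear term has second moment at most $8\lambda\|Xu\|^2\le8\eta\mathcal E$. By independence, the last term has second moment at most
$$16\|X\|_F^2+4\|Xb_h\|^2+4\|Xb_{h'}\|^2+(b_h^\top Xb_{h'})^2\le49\eta^2.$$
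By Markov's inequality, with probability at least $3/4$ the absolute error is at most
$$4\sqrt{8\eta\mathcal E}+14\eta\le\mathcal E/2+78\eta.$$
Hoeffding's inequality for the $L$ independent pairs of blocks gives the claim for the median. ∎

## Appendix B. Proof of Theorem 2

Set $q=\log(1000KT)$, $\omega=4e\kappa^2q^2$ and $b^2=c_0/(K\omega)$, where $c_0$ is a small absolute constant. Choose the constant in $\Lambda'$ so that $\Lambda'\ge4096\kappa^2/b$.

Fix $N\le T$. Let $\mathbb P_0$ be the law of the interaction when $\theta^*=0$ and the noise is standard Gaussian. Let $n^0$ be the vector of expected pulls in the first $N$ rounds under $\mathbb P_0$. With $\mathbf e_{i^*}$ the coordinate vector of the best arm, put
$$n=(n^0+N\mathbf e_{i^*})/2,\qquad r_j=\Lambda'(\Delta_j+B/N).$$
It suffices to show that $s_j(n)\le r_j$ for all $j$. Then $n$ is feasible for $\mathcal C_N(\Lambda'\Delta,\Lambda'B)$, and its objective value is at most $\Lambda'\mathbb ER_T^S$.

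Suppose this fails. Scaling down a maximizer in Definition 1 gives an admissible $Q_0$ with $\operatorname{tr}(\Sigma_jQ_0)\le r_j^2$ for all $j$, and with equality for some arm $i$. Lemma 1(i) with $\nu=0$ gives $s_{i^*}(n)^2\le2\sqrt d/N<r_{i^*}^2$, so $i\ne i^*$.

*1. The prior.* Let $Q=b^2Q_0$ and $\theta^*=Q^{1/2}\xi$, with $\xi\sim\mathcal N(0,I)$. Give an arm with context $x$ centered Gaussian noise of variance
$$v(x)=\max\{1-x^\top Qx,\ 1/2\}.$$
Write $\overline{\mathbb P}$ for the joint law. Whenever $\|\theta^*\|\le1$, this is an instance of our model.

For $\|\theta^*\|>1$, the expected regret given $\theta^*$ is at most $T(2+2\sqrt K\|\theta^*\|)\le4\sqrt KT\|\theta^*\|^{2q}$. Moreover, $\overline{\mathbb E}\|\theta^*\|^{2q}\le(2qb^2)^q\le e^{-q}$. Hence
$$\overline{\mathbb E}R_T^C\le B+1.\tag{5}$$

*2. Limiting the effect of context selection.* Let $\mathcal F_t$ be the observed history through round $t$. Define
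$$a_t=Q^{1/2}x_{A_t,t},\qquad D_j=Q^{1/2}\Sigma_jQ^{1/2},\qquad\bar p_{j,t}=\mathbb P(A_t=j\mid\mathcal F_{t-1})+e^{-q}.$$
The quantity $\bar p_{j,t}$ is the same function of the history under both laws, because fresh contexts have the same distribution.

For $p\in[0,1]$ we have $p^{1-1/q}\le e(p+e^{-q})$. Hölder's inequality and (1) therefore give, for every $\mathcal F_{t-1}$-measurable $M\succeq0$,
$$\overline{\mathbb E}[a_t^\top Ma_t\mid\mathcal F_{t-1}]\le\omega\sum_j\bar p_{j,t}\operatorname{tr}(MD_j).\tag{6}$$

Let $\bar n_j=2n_j+1/K$, which is at least $\mathbb E_0\sum_{t\le N}\bar p_{j,t}$. Let $\tau$ be the largest $t\le N$ such that $\sum_{s\le t}\bar p_{j,s}\le10K\bar n_j$ for all $j$. Then $\{t\le\tau\}\in\mathcal F_{t-1}$, and Markov's inequality gives $\mathbb P_0(\tau=N)\ge0.9$.

Put $D=10K\sum_j\bar n_jD_j$. Since $\sum_j\bar n_j\Sigma_j\preceq2V(n)$ and $Q_0$ is admissible, $\|D\|_F\le20Kb^2$.

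*3. The posterior moves little.* Let $v_t=v(x_{A_t,t})$. Under $\overline{\mathbb P}$, the law of $\xi$ given $\mathcal F_t$ is $\mathcal N(w_t,P_t)$, where
$$P_t=\Big(I+\sum_{s\le t}a_sa_s^\top/v_s\Big)^{-1}.$$
The process $w_t$ is a martingale. The matrix $I-P_t$ increases with $t$ and is at most $2\sum_{s\le t}a_sa_s^\top$. The law of total variance gives $\overline{\mathbb E}w_\tau w_\tau^\top=\overline{\mathbb E}(I-P_\tau)$.

Let $Y_t=w_tw_t^\top+I-P_t$. Doob's $L^2$ inequality gives
$$\overline{\mathbb E}\max_{t\le\tau}\operatorname{tr}(D_jY_t)\le5\,\overline{\mathbb E}\operatorname{tr}\big(D_j(I-P_\tau)\big).$$
We apply (6) twice, using the definition of $\tau$ each time:
$$\begin{aligned}\overline{\mathbb E}\sum_{t\le\tau}a_t^\top Y_{t-1}a_t&\le5\omega\,\overline{\mathbb E}\operatorname{tr}\big(D(I-P_\tau)\big)\le10\omega\,\overline{\mathbb E}\sum_{t\le\tau}a_t^\top Da_t\\&\le10\omega^2\|D\|_F^2\le4000c_0^2.\end{aligned}\tag{7}$$

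*4. The two laws are close.* Condition on the history, the current contexts and $A_t$. The variable $G_{A_t,t}-\mu_{A_t}$ is $\mathcal N(0,1)$ under $\mathbb P_0$. Under $\overline{\mathbb P}$ it is $\mathcal N(a_t^\top w_{t-1},\sigma_t^2)$, where $\sigma_t^2=v_t+a_t^\top P_{t-1}a_t\ge1/2$. By the choice of $v$,
$$\sigma_t^2-1=(\|a_t\|^2-1/2)_+-a_t^\top(I-P_{t-1})a_t.$$
For $u\ge1/2$ we have $u-1-\log u\le|u-1|$. The chain rule for relative entropy thus gives
$$\mathrm{KL}\big(\overline{\mathbb P}|_{\mathcal F_\tau}\,\|\,\mathbb P_0|_{\mathcal F_\tau}\big)\le\frac12\overline{\mathbb E}\sum_{t\le\tau}\Big[a_t^\top Y_{t-1}a_t+(\|a_t\|^2-1/2)_+\Big].$$

By (1) and $\operatorname{tr}(Q\Sigma_j)\le b^2$,
$$\mathbb E(x_j^\top Qx_j-1/2)_+\le\mathbb E(2x_j^\top Qx_j)^q\le(8\kappa^2q^2b^2)^q\le e^{-q}.$$
With (7), the divergence is at most $2000c_0^2+1/2000$. For small $c_0$, Pinsker's inequality gives $\overline{\mathbb P}(\tau=N)\ge0.85$.

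*5. The regret is large.* Each round has nonnegative regret, so
$$\overline{\mathbb E}R_T^C\ge\overline{\mathbb E}[\tau\Phi(\theta^*)]-\overline{\mathbb E}\sum_{t\le\tau}a_t^\top\xi.$$
In the last expectation we may replace $\xi$ by its conditional mean $w_{t-1}$. By Cauchy–Schwarz and (7), that expectation is at most $\sqrt N$.

For fixed $\theta$, let $U=\langle x_i,\theta\rangle$. Since $x_{i^*}$ is centered and independent of $x_i$, Jensen's inequality gives
$$\Phi(\theta)\ge\mathbb E(U-\Delta_i)_+\ge\tfrac12\mathbb E|U|-\Delta_i.$$
By Hölder's inequality, $\mathbb E|U|\ge\|U\|_{L^2}^3/\|U\|_{L^4}^2\ge\|\theta\|_{\Sigma_i}/(16\kappa^2)$.

Under the prior, $\|\theta^*\|_{\Sigma_i}^2$ has mean $b^2r_i^2$ and second moment at most $3b^4r_i^4$. By Paley–Zygmund, $\|\theta^*\|_{\Sigma_i}\ge br_i/4$ with probability at least $0.29$. This event and $\{\tau=N\}$ hold together with probability at least $1/8$. Therefore
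$$\overline{\mathbb E}R_T^C\ge\frac N8\Big(\frac{br_i}{128\kappa^2}-\Delta_i\Big)-\sqrt N\ge4B-\sqrt N>B+1.$$
This contradicts (5) and proves part 1.

*6. Standard Gaussian noise.* For part 2, take $v\equiv1$. Only Step 4 changes. Now $0\le\sigma_t^2-1\le\|a_t\|^2$, so the variance contributes at most $\|a_t\|^4/4$ to the divergence in round $t$.

The hypothesis gives $\operatorname{tr}D_j\le b^2r_j^2\le b^2/\sqrt d$. Repeating the proof of (6), with (1) at order $2q$, yields
$$\overline{\mathbb E}\sum_{t\le\tau}\|a_t\|^4\le C\omega^2\sum_j10K\bar n_j(\operatorname{tr}D_j)^2\le C\omega^2b^2\frac{\operatorname{tr}D}{\sqrt d}\le C\omega^2b^2\|D\|_F\le Cc_0^2.$$
The conclusion of Step 4 follows again for small $c_0$. ∎

## Appendix C. Properties of the allocation program

### C.1 Proof of Lemma 1

Substitute $Q=V^{-1/2}YV^{-1/2}$. The Frobenius constraint becomes $\|Y\|_F\le1$, so the problem is convex. Dualize the trace constraint with multiplier $\nu\ge0$. Strong duality holds, with the dual minimum attained, because $Q=0$ satisfies this constraint strictly.

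For symmetric $X$, the maximum of $\operatorname{tr}(XY)$ over $Y\succeq0$ with $\|Y\|_F\le1$ is $\|[X]_+\|_F$. This gives the formula in (i). At an optimal $\nu$, take
$$M_i=V^{1/2}[V^{-1/2}(\Sigma_i-\nu I)V^{-1/2}]_+V^{1/2}.$$

For (ii), the Frobenius norm is monotone on positive semidefinite matrices. So if $Q$ is admissible for $V'$, then $Q/a$ is admissible for $V$, and $\operatorname{tr}(\Sigma_i'Q)\le a^2s_i^2$. ∎

### C.2 Proof of Proposition 1

Let $\epsilon=B/N$, $g_i=\Delta_i+\epsilon$ and $X_i=V(n)^{-1/2}\Sigma_iV(n)^{-1/2}$. By Lemma 1(i), it suffices to arrange $\|X_i\|_F\le g_i^2$ for all $i$. Group the arms into the sets $J_l=\{i:2^l\epsilon\le g_i<2^{l+1}\epsilon\}$, for $l\ge0$. Each nonempty group can be served in two ways.

*First way.* Use $u_l=2\sqrt{Kd}/(4^l\epsilon^2)$ pulls. Spread half of them evenly over $J_l$, which gives $\|X_i\|_{\rm op}\le2K/u_l$.

Spread the other half according to the distribution $\pi$ on $J_l$ that maximizes $\log\det U$, where $U=I+\frac{u_l}2\sum_j\pi_j\Sigma_j$. First-order optimality gives, for $i\in J_l$,
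$$\operatorname{tr}X_i\le\operatorname{tr}(U^{-1}\Sigma_i)\le\sum_j\pi_j\operatorname{tr}(U^{-1}\Sigma_j)\le2d/u_l.$$
Hence $\|X_i\|_F\le2\sqrt{Kd}/u_l\le g_i^2$.

*Second way.* Give each $i\in J_l$ an allocation of $4\sqrt{k_i}/g_i^2$, and suppose $n_{i^*}\ge N/3$. Write $\Sigma_i=(\Sigma_i-\beta\Sigma_{i^*})+\beta\Sigma_{i^*}$. By Sylvester's law of inertia and Weyl's inequality, all but $k_i$ eigenvalues of $X_i$ are at most $3\beta/N$. The remaining ones are at most $1/n_i$. Hence
$$\|X_i\|_F\le g_i^2/4+3\beta\sqrt d/N\le g_i^2/4+3\epsilon^2/4\le g_i^2.$$

For each group, choose the way that uses fewer pulls. Since $\epsilon^2\ge4d/N$, the total is at most $\sum_lu_l\le2N/3$. Give the remainder to $i^*$, which justifies the supposition above.

A pull in $J_l$ costs at most $2^{l+1}\epsilon$, and this is at most $2g_i$ for every $i\in J_l$. The total cost is therefore bounded both by $8\sqrt{Kd}/\epsilon$ and by $8\sum_i\sqrt{k_i}/g_i$. ∎

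### C.3 Proof of Corollary 1

We first show that if $\max_j\Delta_j\le\sqrt\gamma/4$, $u\ge1$ and $B'=32u^2B/\sqrt\gamma$, then
$$\mathcal C(\Delta/u,B')\le4u\,\mathcal C(\Delta,B).\tag{8}$$

Fix $N'\le T$. If $N'\le B'$, then $\mathcal C_{N'}(\Delta/u,B')=0$, because $s_j\le1$. Otherwise let $N=\lfloor N'/(4u^2)\rfloor\ge N'/(8u^2)$. Then $r_j:=\Delta_j+B/N\le\sqrt\gamma/2$. Let $n$ attain $\mathcal C_N(\Delta,B)$.

We claim that $s_j(4u^2n)\le r_j/u$ for all $j$. If not, some $Q$ admissible for $4u^2n$ has $\operatorname{tr}(\Sigma_jQ)>r_j^2/u^2$ for some $j$. Scale $2u^2Q$ down to a matrix $Q'$ with $\max_j\operatorname{tr}(\Sigma_jQ')/r_j^2=2$. Arm-averaged diversity gives $\operatorname{tr}Q'\le1/2$. Admissibility of $Q$ gives
$$\Big\|Q'^{1/2}\Big(\sum_jn_j\Sigma_j\Big)Q'^{1/2}\Big\|_F\le1/2.$$
So $Q'$ is admissible for $n$, which contradicts the feasibility of $n$.

Since $r_j/u\le\Delta_j/u+B'/N'$, the allocation $4u^2n$ is feasible for $\mathcal C_{N'}(\Delta/u,B')$. This proves (8).

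Now apply (8) to the gaps $\Lambda'\Delta$ and the budget $\Lambda'B$, with $u=\Lambda\Lambda'$. The hypotheses give $\Lambda\le L^3$ and $\Lambda'\le L^{9/2}$. Thus the gap condition holds and $B'\le L^{21}B$. Since $\mathcal C$ is nonincreasing in the budget, Theorem 2 yields
$$\mathcal C(\Delta/\Lambda,L^{21}B)\le4u\,\mathcal C(\Lambda'\Delta,\Lambda'B)\le4u\Lambda'\,\mathrm{OPT}.$$
Theorem 1 completes the proof. ∎

## Appendix D. Technical lemmas

### D.1 Gap estimation

**Lemma 4.** *With high probability, for any $\theta^*$, each gap stage has $\sum_t\Delta_{A_t}\le81LH$. If the stage is completed, then*
$$\widehat\Delta_i\le\Delta_i\le5\widehat\Delta_i+\min\{\epsilon,\ 162LH/m\}\quad\text{for all }i.$$

*Proof.* Arms are chosen without looking at the current contexts, so the rewards of arm $i$ have mean $\mu_i$ and variance proxy $2$. With high probability, every sample mean after $u$ pulls is within $\sqrt{L/u}$ of its mean. On this event, $i^*$ is never removed, and every removed arm has $\Delta_i\ge\widehat\Delta_i$. An arm that survives sweep $u$ has $\Delta_i\le6\sqrt{L/u}$. No arm is removed in the first sweep, so removed arms satisfy $\Delta_i\le5\widehat\Delta_i$.

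Let $m_j$ be the number of pulls of arm $j$. Then $\Delta_j\le9\sqrt{L/m_j}$. Hence $\sum_jm_j\Delta_j$ is at most $81L\sum_{j\ne i^*}1/\Delta_j$, and also at most $9\sqrt{LKT}$.

An arm $i\ne i^*$ that is never removed satisfies $\Delta_i\le9\sqrt{L/m_j}$ for every $j$. Taking the largest $m_j$ gives $\Delta_i\le9\sqrt{LK/m}\le\epsilon$ and $m\Delta_i\le9\sqrt{LKT}$. In addition, $m_j\Delta_i\le81L/\Delta_j$ for $j\ne i^*$, and $m_{i^*}\Delta_i\le81L/\Delta_i$. Summing over $j$ gives $m\Delta_i\le162L\sum_{j\ne i^*}1/\Delta_j$. ∎

### D.2 Concentration of the contexts

**Lemma 5.** *With high probability, the following hold.*

*(i) For all $i$ and $t$, $|\langle x_{i,t},\theta^*\rangle|\le L/2$ and $\|x_{i,t}\|\le L\sqrt d$.*

*(ii) Let $\widetilde\Sigma_i$ be $\widehat\Sigma_i$, or the empirical second moment of the $z_{i,s}$ in a test block. For $\rho=\epsilon^2$,*
$$\tfrac12(\Sigma_i+\rho I)\preceq\widetilde\Sigma_i+\rho I\preceq2(\Sigma_i+\rho I).$$
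*If $\kappa^2d\le L^2B$, this also holds for $\rho=0$.*

*(iii) In each epoch that reaches Step 2, $|\widehat F(\theta,g)-F(\theta,g)|\le\epsilon/2$ for all $\|\theta\|\le1$ and $g\in\mathbb R_+^K$.*

*Proof.* Part (i) follows from sub-Gaussian tails.

For (ii), multiply a sample by $(\Sigma_i+\rho I)^{-1/2}$ and call the result $u$. When $\rho=0$, work on the range of $\Sigma_i$. Then $\mathbb Euu^\top\preceq I$ and
$$\big\|\,\|u\|^2\big\|_{L^q}\le Cq^2L^2N\qquad(q\ge1).$$
For $\rho=\epsilon^2$, this follows from sub-Gaussianity and $d/\epsilon^2\le N$. For $\rho=0$, it follows from (1) and $\kappa^2d\le L^2N$.

Truncate at $\|u\|^2\le R:=C'L^4N$. A sample is affected with probability at most $e^{-L}$. By Cauchy–Schwarz, the second moment changes by at most $CL^2Ne^{-L/2}\le1/4$.

We use the matrix Bernstein inequality [22] in the following form. The average of $m$ i.i.d. positive semidefinite $d\times d$ matrices, each of norm at most $R$ and with mean at most $I$, is within $1/4$ of its mean except with probability $2de^{-cm/R}$. Here $m/R=L^2/C'$. So the total error in operator norm is at most $1/2$, which proves (ii).

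For (iii), each summand of $\widehat F$ lies between $0$ and $\max_i|\langle x_{i,t},\theta\rangle|$. It therefore has sub-Gaussian norm $O(\sqrt L)$. For fixed $(\theta,g)$, an error above $\epsilon/4$ has probability at most
$$2e^{-cm\epsilon^2/L}\le2e^{-cL^5d}.$$
Take a union bound over a $T^{-5}$-net of $\{\|\theta\|\le1\}\times[0,L\sqrt d]^K$, which has at most $e^{CdL}$ points. On event (i), both functions are $O(T^2)$-Lipschitz, since $T\ge m\ge L^6$. Finally, capping each $g_i$ at $L\sqrt d$ leaves $\widehat F$ unchanged and changes $F$ by at most $Ke^{-L}$. As $\epsilon\ge1/T$, these approximation errors sum to at most $\epsilon/4$. ∎

### D.3 The algorithm after the switch

**Lemma 6.** *Started afresh at any stopping time, the version of SupLinUCB below has regret $\widetilde O(\sqrt{dT})$ with high probability.*

*Proof.* This is the argument of [3, 5], which we include because our contexts are not bounded by one. Use the features $\phi_{i,t}=(\sqrt K\mathbf e_i,x_{i,t})$, of dimension at most $2d$. The corresponding parameter $(\mu/\sqrt K,\theta^*)$ has norm at most $\sqrt2$.

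Each level $l\le\lceil\log_2T\rceil$ keeps a set of rounds $\Psi_l$, the matrix $U_l=I+\sum_{t\in\Psi_l}\phi_{A_t,t}\phi_{A_t,t}^\top$, and the ridge estimate from those rounds. A round starts at level $1$ with all arms and proceeds as follows.

- If a remaining arm has $L\|\phi_{i,t}\|_{U_l^{-1}}>2^{-l}$, play the first such arm and add the round to $\Psi_l$.
- Otherwise, discard the arms whose estimates are more than $2^{1-l}$ below the best remaining estimate, and move to the next level.
- After the last level, play any remaining arm.

Given the contexts, membership in $\Psi_l$ and the arms played there depend only on rewards from lower levels. The noise in $\Psi_l$ is therefore conditionally independent and centered, as in [3, Lemma 14] and [5, Lemma 4]. With high probability, every prediction error at level $l$ is then at most $L\|\phi_{i,t}\|_{U_l^{-1}}$.

On this event, an optimal arm is never discarded. With Lemma 5(i), a round in $\Psi_l$ has regret at most $CL2^{-l}$. A round that passes all levels has regret $O(1/T)$.

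The elliptical potential inequality gives
$$|\Psi_l|\,4^{-l}/L^2\le2\log\det U_l\le CdL.$$
Since also $|\Psi_l|\le T$, we have $2^{-l}|\Psi_l|\le C\sqrt{dTL^3}$. Summing over the levels proves the lemma. ∎
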